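# Thompson Sampling for Linear Diffusions under Fast Resampling: A Threshold at Three Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion process has no built-in time step, so a Thompson sampling controller must choose how long to keep each posterior sample. We study what happens on a fixed horizon when this period $h$ tends to zero, for linear-quadratic control with a Gaussian posterior on both drift matrices. The theory of relaxed controls suggests that the samples average out and the cost has a finite limit.

We show that this holds exactly when there are at least three control inputs. With one or two inputs, the regret diverges in probability for every true system. When states outnumber inputs and the true drift is drawn from a density, we find the rate and the limit law. With two inputs the regret has order $\log(1/h)$. With one input it has order $1/h$, and the state converges to a jump diffusion driven by a Cauchy process, although the noise in the plant is Brownian. In both cases the input matrix is learned instantaneously. The cause is a tail law: in every state dimension, the Riccati feedback of a Gaussian model is regularly varying, with index equal to the number of inputs.

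## 1. Introduction

Many control problems combine continuous-time dynamics with unknown parameters. Thompson sampling (TS) treats them by drawing a model from the posterior and applying the feedback that is optimal for that model. In discrete time, its most direct form draws a new model at every step. In continuous time there is no such step, and the resampling period becomes a design parameter.

Faradonbeh, Shirani, and Bayati (2022) proposed TS for linear diffusions. Their algorithm samples both drift matrices from an unrestricted Gaussian posterior and holds the samples for geometrically growing episodes. They caution, without analysis, that short episodes can hurt because a policy is replaced before it takes effect. This raises a question: *does their algorithm have a limit when it resamples ever faster?*

One expects a law of large numbers, with the state following the posterior mean of the feedback. We prove that this picture is right with three or more inputs and wrong otherwise. Their glucose model has three states and one input, and their two aircraft models have four states and two inputs. All three have dimensions for which the picture fails.

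Subsection 1.1 gives an example and Subsection 1.2 summarizes the results. Section 2 discusses earlier work and Section 3 states the problem. Sections 4–6 present the three theorems, each followed by its proof. Auxiliary lemmas are in the appendices.

### 1.1. An Illustrative Example: Two Compartments

Take two states, one input and identity cost matrices. Suppose that the input matrix $B=(1,0)^\top$ is known. The input reaches the second state only through the entry $A_{21}$ of the transition matrix. If $A_{22}>0$, the optimal gain $K$ satisfies
$$A_{21}K\longrightarrow-\Big(0,\ 2A_{22}\big(A_{22}+\sqrt{1+A_{11}^2}\big)\Big)\qquad\text{as }A_{21}\to0 .$$
A Gaussian sample therefore has gain above $r$ with probability of order $1/r$. Among $1/h$ samples, a few have gains of order $1/h$. Held for time $h$, each moves the state by order one and costs order $1/h$.

Large inputs reveal the input matrix, but here that does not remove the bad samples. Information about $A_{21}$ grows only through the state.

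### 1.2. Main Results and Contributions

Let $p$ and $q$ be the numbers of states and inputs.

1. Theorem 1 shows that the sampled gain has tail index exactly $q$, and identifies its tail measure. For $q<p$, this remains true when the input matrix is known.
2. Theorem 2 shows that for $q\le2$ the regret diverges as $h\to0$, for every $p$, every true system and every horizon.
3. Theorem 3 gives the joint limit of the state, belief and cost in the following cases.

| Dimensions | Order of cost | Limit of the state | Input matrix |
|---|---|---|---|
| $q\ge3$ | $1$ | averaged diffusion | remains uncertain |
| $q=2<p$ | $\log(1/h)$ | diffusion | learned at once |
| $q=1<p$ | $1/h$ | diffusion with Cauchy jumps | learned at once |

In Theorem 3 the truth is drawn from an arbitrary density, which need not be the algorithm's prior. For the three remaining pairs, $(p,q)=(1,1),(1,2),(2,2)$, we prove divergence but do not determine its rate.

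## 2. Relevant Literature

In discrete time, Abeille and Lazaric (2018) resample at every step for scalar systems, and Kargin et al. (2022) resample at a fixed period in any dimension. Both reject samples outside a set on which the gains are bounded. These works, like Faradonbeh et al. (2022), study regret as the horizon grows. Diffusion limits of TS for bandits (Fan and Glynn 2021, Kuang and Wager 2024) concern bounded actions.

The closest results concern relaxed controls. Wang et al. (2020) model a randomized policy by averaging the coefficients of the dynamics. Bender and Thuan (2024), Carmona and Laurière (2025), and Jia et al. (2025) justify such models as limits of sampling on a grid. The last paper obtains optimal convergence rates, assuming that the actions have moments of all orders. We show that the basic Bayesian policy for linear-quadratic control violates this assumption, and we determine when the conclusion fails too. To our knowledge, neither the threshold nor the two singular limits have appeared before.

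Several ingredients are classical. Demmel (1988) relates tails of condition numbers to the codimension of the ill-posed problems. We use a staircase form (Paige 1981), reducing a Gaussian matrix one column at a time as in Trotter (1984). Tsiamis et al. (2022) bound Riccati solutions in terms of staircase couplings. Lemma 1 is an elementary case of the fictitious control method (Coron and Lissy 2014). We also use Bayesian embedding (Kumar 1990) and the equality in law of a posterior sample and the truth (Russo and Van Roy 2014).

## 3. Problem Statement

### 3.1. Preliminaries and Notations

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\sigma_{\min}$ for the smallest singular value. For a matrix $\mu$, the law $\mathcal N(\mu,\Sigma^{-1})$ has independent columns with covariance $\Sigma^{-1}$. The truncation $\Psi_r(y)=y\min(1,r/|y|)$ is odd and 1-Lipschitz.

Positive constants $c,C$ may change from line to line and never depend on $h$. The symbols $O_P$ and $o_P$ refer to $h\to0$. We put $t_n=nh$. Unless specified otherwise, sums and maxima over $n$ run over $t_n\le T$, where $T>0$ is fixed.

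### 3.2. Thompson Sampling with Resampling Period $h$

The state $x_t\in\mathbb R^p$ starts at a deterministic point and satisfies
$$dx_t=(A_0x_t+B_0u_t)\,dt+dW_t,$$
where $u_t\in\mathbb R^q$ and $W$ is a standard Brownian motion. Put $z_t=(x_t^\top,u_t^\top)^\top$ and $Q=\operatorname{diag}(Q_x,I)$ with $Q_x\succ0$. Other positive definite noise covariances and input costs reduce to these by a change of coordinates.

For a stabilizable model $\theta=[A,B]^\top$, the optimal gain is $K(\theta)=-B^\top P$, where $P$ is the stabilizing solution of
$$A^\top P+PA-PBB^\top P+Q_x=0. \tag{1}$$
The truth is $\theta_0=[A_0,B_0]^\top$. Given $\mu_0$ and $\Sigma_0\succ0$, the posterior of Faradonbeh et al. (2022) is $\mathcal D_t=\mathcal N(\mu_t,\Sigma_t^{-1})$, where
$$\Sigma_t=\Sigma_0+\int_0^tz_sz_s^\top ds,\qquad \mu_t=\Sigma_t^{-1}\Big(\Sigma_0\mu_0+\int_0^tz_s\,dx_s^\top\Big).$$

> **Algorithm 1.** At each time $t_n$, draw $\hat\theta_n=[\hat A_n,\hat B_n]^\top$ from $\mathcal D_{t_n}$ and set $K_n=K(\hat\theta_n)$. Apply $u_t=K_nx_t$ on $[t_n,t_{n+1})$.

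We write $X_n=x_{t_n}$. The cost is
$$J^h_t=\int_0^tz_s^\top Qz_s\,ds=\operatorname{tr}Q(\Sigma_t-\Sigma_0).$$
The regret is $J^h_T$ minus the cost of the optimal policy. The latter does not depend on $h$, so we state all results for $J^h$.

The process $M_t=\Sigma_t(\mu_t-\theta_0)$ satisfies $dM_t=z_t\,dW_t^\top$. Let $N_t$ be its first $p$ rows, and denote the blocks of $\Sigma_t$ by $S_t=\Sigma_t^{xx}$, $\Sigma_t^{xu}$ and $\Sigma^{uu}_t$. Under $\mathcal D_t$, the rows of $B$ have precision $\Omega_t$, and $A^\top$ given $B$ has law $\mathcal N(m_t(B),S_t^{-1})$, where
$$\Omega_t=\Sigma_t^{uu}-\Sigma_t^{ux}S_t^{-1}\Sigma_t^{xu},\qquad m_t(B)=A_0^\top+S_t^{-1}\big(N_t-\Sigma_t^{xu}(B-B_0)^\top\big). \tag{2}$$

**Definition 1.** A *full belief* $\zeta=(\mu,\Sigma)$ is the law $\theta\sim\mathcal N(\mu,\Sigma^{-1})$. For $q<p$, a *pinned belief* $\zeta=(B,m,S)$ fixes a matrix $B$ of rank $q$ and draws $A^\top\sim\mathcal N(m,S^{-1})$. The *free coordinates* are $\theta$ and $A$, respectively. We write $g_\zeta$ for their density and $\mathbb E_\zeta$ for expectation under the belief.

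## 4. Tails of the Sampled Feedback

A real unstable mode becomes uncontrollable when $q$ couplings vanish. The next theorem shows that this is the dominant source of large gains, whatever the state dimension.

**Theorem 1 (Tail Law).** *For every full or pinned belief $\zeta$ there is a nonzero symmetric measure $\nu_\zeta$ on the $q\times p$ matrices of rank one, with $\nu_\zeta(tE)=t^{-q}\nu_\zeta(E)$ for $t>0$, such that*
$$\lim_{r\to\infty}r^q\,\mathbb E_\zeta\,\phi(K/r)=\int\phi\,d\nu_\zeta\in\mathbb R \tag{3}$$
*for every bounded continuous $\phi$ vanishing near zero. The convergence is locally uniform in $\zeta$, and the limit is continuous. The same holds for a parameter in which $\phi$ is jointly continuous, with a common bound and a common neighborhood of zero. For pinned beliefs with $S\succeq S_0$ and all $r>0$,*
$$\mathbb P_\zeta(|K|>r)\le C(1+|\zeta|)^C\,\sigma_{\min}(B)^{-q}\,r^{-q}. \tag{4}$$

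Thus $K$ has a mean exactly when $q\ge2$, and a variance exactly when $q\ge3$. The limits in Section 6 use the coefficients
$$\gamma(\zeta,x)=\nu_\zeta\{\Lambda:|\Lambda x|>1\},\qquad \bar K(\zeta)=\lim_{r\to\infty}\mathbb E_\zeta\Psi_r(K).$$
For $q\ge2$, $\bar K$ is the mean gain. For $q=1$ and pinned $\zeta$, it is a principal value, which exists by Lemma 4.

### 4.1. Proof of Theorem 1

**Coordinates.** For a full belief put $k=p$, $[G_k,F_k]=[B,A]$ and $\sigma=1$. For a pinned belief put $k=p-q$ and $\sigma=\sigma_{\min}(B)$. Pass to an orthonormal basis whose first $q$ vectors span the range of $B$, and let $[G_k,F_k]$ be the last $k$ rows of $A$. This basis can be chosen locally continuous in $B$. In both cases $G_k$ is $k\times q$ and $F_k$ is $k\times k$.

Fix pivots $\mathbf j=(j_k,\dots,j_2)\in\{1,\dots,q\}^{k-1}$. For $i=k,\dots,2$ do the following.

1. Record column $j_i$ of $G_i$ as $c_i\in\mathbb R^i$, and put $\beta_i=|c_i|$. Rotate the last $i$ basis vectors, by a measurable rule depending only on $c_i$, so that this column becomes $\beta_ie_1$.
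2. Record the first row of $F_i$, and the vector $s_i\in\mathbb R^{q-1}$ of the other entries in the first row of $G_i$.
3. Delete the first rows of $F_i$ and $G_i$. Column $j_i$ of $G_i$ is now zero. Move the first column of $F_i$ into its place, obtaining $G_{i-1}$ and $F_{i-1}$.

Write $F_1=\lambda$ and $G_1=w^\top$. Let $\xi$ consist of $\lambda$, the recorded quantities and, in the pinned case, the first $q$ rows of $A$.

For fixed $c_i$, stage $i$ acts orthogonally on the other coordinates. Hence the passage from the free coordinates to $(\xi,w)$ preserves Lebesgue measure and the norm. The final basis does not depend on $w$, and in it
$$A=\begin{pmatrix}A_1&a\\ w_A^\top&\lambda\end{pmatrix},\qquad B=\begin{pmatrix}B_1\\ w_B^\top\end{pmatrix}. \tag{5}$$
Here $A_1,a,B_1$ do not depend on $w$, and $(w_A,w_B)$ consists of the entries of $w$ padded with zeros. Let $v$ be the last basis vector and put $\beta=\prod_{i=2}^k\beta_i$.

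**Choice of pivots.** Let $E_{\mathbf j}$ be the set on which every $c_i$ is strictly the longest column of $G_i$. These sets partition the space up to a null set. Ties also have measure zero on the slice $w=0$, so $1_{E_{\mathbf j}}(\xi,w)\to1_{E_{\mathbf j}}(\xi,0)$ as $w\to0$, for almost every $\xi$.

On $E_{\mathbf j}$, the point $\xi$ lies in $\Delta=\{|s_i|\le\sqrt q\,\beta_i\text{ for all }i\}$. Integrating out $s_i$ and the direction of $c_i$ leaves a multiple of $\beta_i^{\,i+q-2}d\beta_i$. Since $i\ge2$,
$$\int_\Delta\beta^{-s}(1+|\xi|)^{-l}\,d\xi<\infty\qquad\text{for }0\le s<q+1\text{ and large }l. \tag{6}$$
For every $l$, the Gaussian density satisfies
$$g_\zeta+|\nabla g_\zeta|\le G_\zeta\,(1+|\xi|+|w|)^{-l}. \tag{7}$$
The constant $G_\zeta$ is locally bounded, and is at most $C(1+|\zeta|)^C$ for pinned beliefs with $S\succeq S_0$.

**Two deterministic facts.** Lemmas 1 and 2 give
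$$|K|\le\Upsilon:=\frac{C(1+|\theta|)^C}{\sigma\beta|w|},\qquad \lim_{\epsilon\to0}\epsilon K(\xi,\epsilon w)=\kappa(\xi,w)v^\top. \tag{8}$$
The vector $\kappa$ is nonzero when $\lambda>0$, and $\kappa(\xi,tw)=\kappa(\xi,w)/t$ for $t\ne0$.

**Integration.** On $E_{\mathbf j}\cap\{|w|>1\}$, (6)–(8) bound the moment of $|K|$ of order $q+\frac12$. This region therefore contributes nothing to the limit (3). After rescaling $w$, the region $E_{\mathbf j}\cap\{|w|\le1\}$ contributes
$$\iint_{|w|\le r}\phi\big(K(\xi,w/r)/r\big)\,(g_\zeta1_{E_{\mathbf j}})(\xi,w/r)\,dw\,d\xi.$$
Suppose that $\phi$ vanishes on the ball of radius $\delta$. Then the integrand vanishes unless $\xi\in\Delta$ and $|w|\le C(1+|\theta(\xi,0)|)^C/(\delta\sigma\beta)$. So (7), and (6) with $s=q$, supply an integrable majorant. Dominated convergence gives (3) with
$$\int\phi\,d\nu_\zeta=\sum_{\mathbf j}\iint\phi\big(\kappa(\xi,w)v^\top\big)\,(g_\zeta1_{E_{\mathbf j}})(\xi,0)\,dw\,d\xi. \tag{9}$$

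The argument also applies when the belief and the parameter of $\phi$ vary with $r$ and converge. This proves local uniformity and continuity. The same majorant, with the moment of order $q$ on $\{|w|>1\}$, proves (4).

Symmetry and homogeneity of $\nu_\zeta$ follow from those of $\kappa$. Finally, the set of $\xi$ with $\lambda>0$ and $(\xi,0)\in E_{\mathbf j}$ has positive measure: take $\beta_k>\dots>\beta_2$ and all $s_i$ small. Hence $\nu_\zeta\ne0$. ∎

## 5. Divergence with One or Two Inputs

Infinite variance alone does not settle the question, because large actions change the posterior. However, that change has to be paid for: the posterior precision stays bounded as long as the cost does.

**Theorem 2 (Divergence).** *If $q\le2$, then for every $p$, every fixed $\theta_0$ and every $T>0$, we have $J_T^h\to\infty$ in probability as $h\to0$.*

**Remark 1.** The prior and the initial state are arbitrary. Conditioning on the data therefore extends Theorems 2 and 3 to TS started after the stabilization phase of Faradonbeh et al. (2022). A long phase can make $\gamma$ very small, because (9) involves only the density at unstabilizable models. It cannot remove the divergence.

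### 5.1. Proof of Theorem 2

Fix $L$ and $\epsilon>0$, and consider the event $\{J^h_T\le L\}$. On it, $\Sigma_t$ is bounded and $x-W$ has a derivative of $L^2[0,T]$ norm at most $C_L$. The martingale $M$, stopped when $J^h$ reaches $L$, is bounded in $L^2$. After discarding an event of probability $\epsilon$, both $x_t$ and the belief $(\mu_t,\Sigma_t)$ stay in fixed compact sets.

The paths $W+f$ with $f(0)=x_0$ and $\|\dot f\|_{L^2}\le C_L$ form a compact subset of $C[0,T]$. Almost surely it does not contain the zero path. By equicontinuity there is $\eta>0$ such that, outside another event of probability $\epsilon$, each of these paths has norm at least $\eta$ on an interval of length $\eta$.

Put $\ell(r)=r$ if $q=1$ and $\ell(r)=\log r$ if $q=2$. Lemma 3(b) bounds the truncated conditional second moment of the action from below throughout that interval. Lemma 5 then gives
$$\lambda_{\min}(\Sigma_T^{uu})\ge c\,\ell(h^{-1/5})-o_P(1).$$
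This is incompatible with boundedness of $\Sigma_T$. Hence $\limsup_{h\to0}\mathbb P(J_T^h\le L)\le2\epsilon$. ∎

## 6. Limits under Fast Resampling

Let $\bar z_t$ and $\Gamma_t$ be the mean and covariance of the vector $(x_t,K(\theta)x_t)$ under $\theta\sim\mathcal N(\theta_0+\Sigma_t^{-1}M_t,\Sigma_t^{-1})$. They are finite for $q\ge3$. For $q<p$, let
$$\zeta_t=\big(B_0,\ A_0^\top+S_t^{-1}N_t,\ S_t\big),\qquad dS_t=x_tx_t^\top dt,\qquad dN_t=x_t\,dW_t^\top. \tag{10}$$
This is the belief of an observer who has been told $B_0$.

**Theorem 3 (Limit Laws).** *Let $\theta_0$ have any Lebesgue density, independently of $W$ and the sampling randomness. Evaluate the processes of Algorithm 1 at times $h\lfloor t/h\rfloor$. As $h\to0$, the following limits hold in law in the Skorokhod topology, jointly with $\theta_0$. Each limiting equation has a unique global solution with the given initial values.*

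*(i) If $q\ge3$, then $(x,\Sigma,M)$ converges to the solution of*
$$dx_t=\theta_0^\top\bar z_t\,dt+dW_t,\qquad d\Sigma_t=(\bar z_t\bar z_t^\top+\Gamma_t)\,dt,\qquad dM_t=\bar z_t\,dW_t^\top+\Gamma_t^{1/2}dW'_t,$$
*where $W'$ is an independent $(p+q)\times p$ Brownian motion. In particular, $J_T^h$ has a finite limit in law.*

*(ii) If $q=2<p$, then $(x,S,N,J^h/\log(1/h))$ converges to the solution of (10) and*
$$dx_t=\big(A_0+B_0\bar K(\zeta_t)\big)x_t\,dt+dW_t,\qquad J_t=\int_0^t\gamma(\zeta_s,x_s)\,ds.$$

*(iii) If $q=1<p$, then $(x,S,N,hJ^h)$ converges to the solution of (10) and*
$$dx_t=\big(A_0+B_0\bar K(\zeta_t)\big)x_t\,dt+dW_t+B_0\,\gamma(\zeta_t,x_{t-})\,d\mathcal C_t,\qquad J_t=\sum_{s\le t}\frac{|\Delta x_s|^2}{|B_0|^2},$$
*where $\mathcal C$ is an independent symmetric Cauchy process with Lévy measure $dy/(2y^2)$.*

*In (ii) and (iii), for every $T>0$, we have $0<J_T<\infty$ almost surely and $\lambda_{\min}(\Omega_T)\to\infty$ in probability.*

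The limit $J$ has no fixed time of discontinuity, so the normalized regret at time $T$ converges in law to $J_T$. With two inputs, the controller spends unbounded energy while the limiting state remains continuous. With one input, it delivers impulses whose sizes do not shrink with $h$.

**Remark 2.** The proof of (i) uses only that the gain is square integrable under every full belief. If Algorithm 1 applies $\Psi_r(K_n)$ for a fixed $r$, then (i) holds for all $p$ and $q$, with $\Psi_r(K)$ in place of $K$. Thus rapid switching alone does not cause the divergence, and clipping the gain removes it.

### 6.1. Proof of Theorem 3

**Reduction to the prior.** It suffices to treat $\theta_0\sim\mathcal D_0$. Any other density multiplies the law of the experiment by an integrable function of $\theta_0$. That function can be approximated in $L^1(\mathcal D_0)$ by bounded continuous ones, so joint convergence with $\theta_0$ is preserved.

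Let $\mathcal G_n$ be generated by the data up to time $t_n$ and the earlier samples. By the formulas of Girsanov and Bayes,
$$\text{given }\mathcal G_n,\quad\theta_0\text{ and }\hat\theta_n\text{ are independent with law }\mathcal D_{t_n}. \tag{11}$$
All $K_n$ therefore have the same law, and $\mathbb P(|K_n|>r)\le Cr^{-q}$. A union bound and truncation give
$$\max_n|K_n|=O_P(h^{-1/q}),\qquad h\sum_n|K_n|=O_P(b_h),\qquad h\sum_n|K_n|^2=O_P(a_h). \tag{12}$$
Here $(a_h,b_h)$ is $(1,1)$, $(\log\frac1h,1)$ and $(\frac1h,\log\frac1h)$ in the three cases.

Lemma 6 shows that $\sup_{t\le T}|x_t|=O_P(1)$. The same then holds for $S$ and $N$, and in case (i) for $\Sigma$ and $M$. This is the compact containment needed by the convergence criterion of Lemma 8. Below, *localizing* means restricting to an event of probability close to one on which these processes, $|\theta_0|$ and, if $q<p$, $1/\sigma_{\min}(B_0)$ are bounded by some $L\ge1$.

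The limiting coefficients are continuous, and locally Lipschitz for fixed $\theta_0$. In (i), the Gaussian averages are smooth in the belief, and a $C^2$ positive semidefinite matrix function has a locally Lipschitz square root (Stroock and Varadhan 1979, Theorem 5.2.3). In (ii) and (iii), use Lemmas 3(a) and 4.

It remains to check the generator condition of Lemma 8. Fix a test function $F\in C_c^\infty$, and let $\mathcal A$ be the generator of the proposed limit. Call an array $e_n$ *negligible* if $h\sum_n|e_n|=o_P(1)$. For this it suffices that, after localizing, $e_n$ is uniformly integrable and tends to zero in probability uniformly over $t_n\in[t,T]$, for every $t>0$.

**Case (i).** Let $Y=(\theta_0,x,\Sigma,M)$. By Itô's formula, the drift of $F(Y_s)$ during step $n$ is $\mathcal A^{K_n}F(Y_s)$. Here $\mathcal A^KF$ is a quadratic polynomial in $K$ with coefficients in $C_c^\infty$. Its average over the current belief is $\mathcal AF$.

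Since $\max_nh|K_n|^2\to0$ in probability, the largest oscillation of $Y$ within a step is $o_P(1)$. For $M$, this follows by writing each entry as a time-changed Brownian motion. By (12), we may therefore replace $Y_s$ by $Y_{t_n}$ in the integrated drift.

The variables $\mathcal A^{K_n}F(Y_{t_n})-\mathcal AF(Y_{t_n})$ are uniformly integrable martingale differences. Truncation and Doob's inequality show that $h$ times their partial sums tends to zero uniformly, in probability. Lemma 8 now proves (i).

**Conditioning on the sampled input matrix.** For (ii) and (iii), define
$$\mathcal H_n=\sigma(\theta_0,\mathcal G_n,\hat B_n),\qquad\hat\zeta_n=\big(\hat B_n,m_{t_n}(\hat B_n),S_{t_n}\big).$$
Given $\mathcal H_n$, the sample $\hat\theta_n$ follows the pinned belief $\hat\zeta_n$. By (11), $(\hat\zeta_n,X_n)$ has the same law as $(\zeta_{t_n},X_n)$. Also, $m_{t_n}(B_0)=\mathbb E[A_0^\top\mid\mathcal G_n,B_0]$ has bounded moments of all orders. So these beliefs form a tight family. Lemma 7 proves the claim about $\Omega_T$, and shows that
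$$\hat\zeta_n-\zeta_{t_n}\to0\quad\text{in probability, uniformly over }t_n\in[t,T],\text{ for every }t>0. \tag{13}$$

**Case (ii).** Let $Y=(\theta_0,x,S,N)$. Now $\mathcal A^KF$ is affine in $K$, and $\max_nh|K_n|\to0$ in probability. The argument for (i), with the filtration $\mathcal H_n$, replaces $K_n$ by $\bar K(\hat\zeta_n)$.

The arrays $\bar K(\hat\zeta_n)$ and $\bar K(\zeta_{t_n})$ are conditional expectations of $K_n$ and $K(\theta_0)$, so they are uniformly integrable. Their difference is negligible by (13). Lemma 8 gives convergence of $Y$.

By (12), the cost equals $h\sum_{t_n<t}|K_nX_n|^2+o_P(a_h)$, uniformly in $t\le T$. Put $R^2=h^{-1}\log(1/h)$ and
$$D_n=\big(|K_nX_n|^2\wedge R^2\big)1\{|X_n|\le L\}.$$
After localizing, $D_n=|K_nX_n|^2$ for all $n$, outside an event of probability $O(1/(hR^2))=o(1)$. Moreover,
$$h^2\sum_n\mathbb ED_n^2\le ChR^2=o(a_h^2).$$
By Doob's inequality we may replace $D_n$ by its conditional mean, which for $|X_n|\le L$ is
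$$\bar D_n=\int_0^R2r\,\mathbb P_{\hat\zeta_n}(|KX_n|>r)\,dr.$$
Since $2\log R\sim a_h$, Lemma 3(a) gives $\bar D_n/a_h-\gamma(\hat\zeta_n,X_n)\to0$, uniformly on compact sets.

We must still control nearly singular samples of $B$. Fix $0<\eta<1/L$. On $\{\sigma_{\min}(\hat B_n)>\eta\}$, the localized array $\bar D_n/a_h$ is uniformly integrable by (4). On the complement, (11) bounds its expectation by
$$\frac{L^2}{a_h}\int_0^R2r\,\mathbb P_{\mathcal D_0}\big(|K|>r,\ \sigma_{\min}(B)\le\eta\big)\,dr.$$
By Lemma 3(c), this vanishes when $h\to0$ and then $\eta\to0$. Together with (13), this shows that $\bar D_n/a_h-\gamma(\zeta_{t_n},X_n)$ is negligible. The continuous mapping theorem gives the joint convergence of the cost.

**Case (iii).** Put $\Theta_n=(1+|\hat\zeta_n|)^C|\hat B_n|^{-3/2}$ with $C$ large. Since $\hat B_n$ is Gaussian in dimension $p\ge2$, Hölder's inequality shows that $\Theta_n1\{|S_{t_n}|\le L\}$ is bounded in $L^{5/4}$. By (4),
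$$\mathbb P(|K_n|>r\mid\mathcal H_n)\le C\Theta_n/r. \tag{14}$$

We first show that the action is essentially constant within each step, even during an impulse:
$$\sum_n\ \sup_{t_n\le s<t_{n+1}}h|u_s-K_nX_n|=o_P(1). \tag{15}$$
By the dynamics and the modulus of continuity of $W$, the $n$th term is at most
$$h^2|K_nB_0|\,|K_n|\sup|x|+h|K_n|\,O_P(h^{1/3}).$$
The second parts sum to $o_P(1)$ by (12). For the first parts, use
$$|K_nB_0|\le|K_n\hat B_n|+|K_n|\,|\hat B_n-B_0|.$$

The eigenvalues of $A+BK$ belong to the spectrum of the Hamiltonian matrix
$$\mathsf H=\begin{pmatrix}A&-BB^\top\\-Q_x&-A^\top\end{pmatrix}.$$
Hence $|KB|=|\operatorname{tr}(A+BK)-\operatorname{tr}A|\le C(1+|\theta|)^2$. It follows that $\max_n|K_n\hat B_n|=O_P(\log\frac1h)$, and these terms sum to $O_P(h\log^2\frac1h)$.

For the remaining terms, (12) lets us assume that $h|K_n|\le L$ for all $n$. By (14), their localized expectation is at most
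$$C_L\,h\sum_n\mathbb E\big[\Theta_n|\hat B_n-B_0|;\ |S_{t_n}|\le L\big].$$
This tends to zero by (13) and uniform integrability, which proves (15).

Put $y_n=hK_nX_n$, $\Delta W_n=W_{t_{n+1}}-W_{t_n}$ and $\iota(y)=(0,B_0y,0,0,y^2)$. By (12), $\int_0^T|x_s-X_{\lfloor s/h\rfloor}|^2ds=o_P(1)$. Together with (15) and $\max_nh|K_n|=O_P(1)$, this shows that $(\theta_0,x,S,N,hJ^h)_{t_n}$ is uniformly within $o_P(1)$ of the sequence $Y_n$ with the same initial value and increments
$$Y_{n+1}-Y_n=\iota(y_n)+\big(0,\ hA_0X_n+\Delta W_n,\ hX_nX_n^\top,\ X_n\Delta W_n^\top,\ 0\big).$$

Given $\mathcal H_n$, the two summands are independent. Expand $F$ in the second one, and note that $\mathbb E(|y_n|\wedge1)\to0$. Up to a negligible array,
$$h^{-1}\mathbb E[F(Y_{n+1})-F(Y_n)\mid\mathcal H_n]=\mathcal A^0F(Y_n)+h^{-1}\mathbb E_{\hat\zeta_n}\varphi_n(hKX_n).$$
Here $\mathcal A^0$ is the generator with zero input and constant last coordinate, and $\varphi_n(y)=F(Y_n+\iota(y))-F(Y_n)$.

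Write $\varphi_n=\varphi_n'(0)\Psi_1+\tilde\varphi_n$, so that $|\tilde\varphi_n(y)|\le C(y^2\wedge1)$. Apply Lemma 4 to $\Phi(K)=\Psi_{1/h}(Kx)-\Psi_\rho(K)x$, with $|x|\le L$ and $\rho=1/(hL)$. It gives
$$h^{-1}\mathbb E_\zeta\Psi_1(hKx)\to\bar K(\zeta)x.$$
By symmetry and homogeneity, the image of $\nu_\zeta$ under $\Lambda\mapsto\Lambda x$ is $\gamma(\zeta,x)\,dy/(2y^2)$ away from zero. By (14), the region $|y|\le\delta$ contributes at most $C_L\Theta_n\delta$ to the term in $\tilde\varphi_n$. Theorem 1 therefore gives
$$h^{-1}\mathbb E_\zeta\tilde\varphi_n(hKx)-\gamma(\zeta,x)\int\tilde\varphi_n(y)\frac{dy}{2y^2}\to0.$$

Both limits are locally uniform in $(\zeta,x,Y_n)$. At $(\hat\zeta_n,X_n)$, both normalized expectations are bounded by $C_L\Theta_n$, by Lemma 4 and (14). Thus (13) lets us replace them by their limits at $\zeta_{t_n}$, with negligible error. The resulting expression is $\mathcal AF(Y_n)$, up to a negligible array. Lemma 8 proves (iii).

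**Positivity.** Let $v_0$ be a unit vector orthogonal to the range of $B_0$. In both (ii) and (iii), the limiting process $v_0^\top x_t$ is continuous with quadratic variation $t$. It is therefore nonzero on some subinterval of $[0,T]$. There $\gamma>0$ by Lemma 3(b). Since the jumps of $\mathcal C$ are dense, $J_T>0$ in both cases. ∎

## 7. Concluding Remarks

Whether Gaussian TS has a finite-cost limit under fast resampling depends only on the number of inputs. With fewer than three, rare samples that are nearly unstabilizable dominate the cost. In a single-input system with several states, they also change the nature of the state process. Clipping the gain restores an averaged limit in every dimension.

The divergence rates for the three pairs with $p\le q\le2$ remain open. It would also be useful to prove Theorem 3 at every fixed controllable truth, and to let $h\to0$ and $T\to\infty$ together.

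## Organization of Appendices

Appendix A treats a single sampled gain, in the coordinates of Subsection 4.1. Appendix B treats the controlled process.

## Appendix A. Auxiliary Lemmas on the Riccati Feedback

### A.1. A bound in terms of the pivots

**Lemma 1.** *If $\beta|w|>0$, then $(A,B)$ is controllable and $|K|\le C(1+|\theta|)^C/(\sigma\beta|w|)$.*

**Proof.** We claim that for smooth $f$, the equation $\dot y=F_iy+G_iu+f$ has a solution $(y,u)$ that is a linear combination of $f,\dots,f^{(i-1)}$, with matrix coefficients bounded by $C(1+|\theta|)^C/(\beta_i\cdots\beta_2|w|)$.

For $i=1$, take $y=0$ and $u=-wf/|w|^2$. For $i\ge2$, the last $i-1$ rows form the equation for $(F_{i-1},G_{i-1})$, in which $y_1$ acts as input $j_i$. Solve it by induction, and then solve the first row for $u_{j_i}$. This takes one derivative and one division by $\beta_i$.

In the pinned case, one more step solves $\dot y=Ay+Bu+f$. The first $q$ states act as the inputs of $(F_k,G_k)$, and solving the first $q$ rows for $u$ costs a factor $1/\sigma$.

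Put $\tau=1/(1+|\theta|)$. Fix a smooth $\psi$ equal to one near zero and vanishing on $[1,\infty)$. Apply the claim to $f(t)=-\tau^{-1}\psi'(t/\tau)e^{At}x$. Then $y(t)+\psi(t/\tau)e^{At}x$ solves the unforced equation with input $u$. It starts at $x$ and vanishes, together with $u$, after time $\tau$. This proves controllability.

The cost of this trajectory bounds $x^\top Px$, so $|P|\le C(1+|\theta|)^C/(\sigma\beta|w|)^2$. Finally, (1) gives $K^\top K=A^\top P+PA+Q_x$. ∎

### A.2. The gain near an uncontrollable mode

**Lemma 2.** *If $\beta|w|>0$ and $\lambda\ne0$, then $\epsilon K(\xi,\epsilon w)\to\kappa(\xi,w)v^\top$ as $\epsilon\to0$. In the pinned case this also holds along convergent sequences of $B$. The vector $\kappa$ is continuous in $w\neq0$, satisfies $\kappa(\xi,tw)=\kappa(\xi,w)/t$ for $t\ne0$, and is nonzero if $\lambda>0$.*

**Proof.** Use the basis of (5), with $\epsilon w$ in place of $w$. Multiply the first $p-1$ states and the input by $\epsilon$, and the cost by $\epsilon^2$. The resulting problem has input cost $I$ and
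$$\tilde A_\epsilon=\begin{pmatrix}A_1&\epsilon a\\ w_A^\top&\lambda\end{pmatrix},\qquad\tilde B=\begin{pmatrix}B_1\\ w_B^\top\end{pmatrix},\qquad\tilde Q_\epsilon=\operatorname{diag}(I,\epsilon)\,Q_x\operatorname{diag}(I,\epsilon).$$
Its gain $\tilde K_\epsilon$ satisfies $\epsilon K=\tilde K_\epsilon\operatorname{diag}(\epsilon I,1)$.

Setting $a=0$ changes neither the pivots nor $w$. So $(\tilde A_0,\tilde B)$ is controllable by Lemma 1. The kernel of $\tilde Q_0$ is spanned by $e_p$, and $\tilde A_0e_p=\lambda e_p$ with $\lambda\ne0$.

A stabilizable problem with no unobservable mode on the imaginary axis has a unique stabilizing Riccati solution (Zhou et al. 1996, Chapter 13). At that solution, the derivative of the Riccati map is an invertible Lyapunov operator. By the implicit function theorem, the solution is continuous in the data. This proves convergence and continuity, with $\kappa=\tilde K_0e_p$.

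The limit is two-sided in $\epsilon$, which gives the homogeneity. If $\kappa=0$, then $\lambda$ is an eigenvalue of the stable matrix $\tilde A_0+\tilde B\tilde K_0$, so $\lambda<0$. ∎

### A.3. Consequences of the tail law

Call $(\zeta,x)$ *regular* if $\zeta$ is full and $x\ne0$, or if $\zeta$ is pinned and $x$ is outside the range of $B$.

**Lemma 3.**

*(a) Locally uniformly, $r^q\,\mathbb P_\zeta(|Kx|>r)\to\gamma(\zeta,x)$. The function $\gamma$ is continuous. For pinned beliefs it is locally Lipschitz in $(m,S,x)$.*

*(b) Let $q\le2$. At regular pairs, $\gamma>0$. On each compact set of regular pairs, for all large $r$,*
$$\mathbb E_\zeta\big[Kxx^\top K^\top;\ |K|\le r\big]\succeq c\,\ell(r)I,$$
*where $\ell(r)=r$ for $q=1$ and $\ell(r)=\log r$ for $q=2$.*

*(c) If $q<p$ and $\zeta$ is full, then*
$$\lim_{\eta\to0}\limsup_{r\to\infty}r^q\,\mathbb P_\zeta\big(|K|>r,\ \sigma_{\min}(B)\le\eta\big)=0.$$

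**Proof.** (a) Sandwich the indicator of $\{|\Lambda x|>1\}$ between continuous functions, and use (3) and homogeneity. This gives convergence and continuity. By (9),
$$\gamma(\zeta,x)=\sum_{\mathbf j}\int|v^\top x|^q\ \operatorname{vol}\{w:|\kappa(\xi,w)|>1\}\ (g_\zeta1_{E_{\mathbf j}})(\xi,0)\,d\xi.$$
The derivatives of $g_\zeta$ in $(m,S)$ also satisfy (7) in absolute value. So (6) and (8) give the Lipschitz property.

(b) For standard Gaussian $\xi$, the successive pivot directions form a uniformly random orthonormal frame in $\mathbb R^k$. The line through $v$ is therefore uniform. At a regular pair, $v^\top x\ne0$ for almost every $\xi$.

Fix a unit vector $e\in\mathbb R^q$ and suppose that $\lambda>0$. The function $e^\top\kappa(\xi,\cdot)$ is not identically zero. This is clear for $q=1$. For $q=2$, it holds because a continuous odd map from the circle to a line has a zero. Hence $\nu_\zeta\{e^\top\Lambda x\ne0\}>0$, and in particular $\gamma>0$.

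Let $0\le\psi\le1$ be continuous and positive exactly on $(\frac12,1)$. Apply (3) to $\phi(\Lambda)=(e^\top\Lambda x)^2\psi(|\Lambda|)$. By homogeneity and compactness,
$$\mathbb E_\zeta\big[(e^\top Kx)^2;\ s/2<|K|<s\big]\ge c\,s^{2-q}$$
for all large $s$, uniformly in $(\zeta,x,e)$. Sum over the large terms of $s=r,r/2,r/4,\dots$.

(c) By the majorant in Subsection 4.1, the inner upper limit is at most
$$C\sum_{\mathbf j}\int_\Delta1\{\sigma_{\min}(B_1)\le\eta\}\,\beta^{-q}(1+|\xi|)^{-l}d\xi,$$
with $B_1$ as in (5). It suffices to show that $B_1$ has rank $q$ for almost every $\xi$.

The columns of $B_1$ that served as pivots have entries $\beta_i$ in distinct rows, zeros below them, and coordinates of the $s_i$ above them. The other columns consist entirely of coordinates of the $s_i$. These coordinates are all distinct. Since $q\le p-1$, they can be chosen to make the columns nonzero multiples of distinct basis vectors. Some $q\times q$ minor is therefore a nonzero polynomial. ∎

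### A.4. The principal value for one input

**Lemma 4.** *Let $q=1<p$ and $\alpha=1/(4p)$, and let $\zeta$ be pinned with $S\succeq S_0$. If $\Phi$ is bounded, odd, Lipschitz and zero on the ball of radius $\rho$, then*
$$|\mathbb E_\zeta\Phi(K)|\le C\operatorname{Lip}(\Phi)\,(1+|\zeta|)^C|B|^{-3/2}\rho^{-\alpha}.$$
*For all $q<p$, the function $\bar K$ exists on pinned beliefs, is continuous, and is locally Lipschitz in $(m,S)$.*

**Proof.** For $q=1$, take $B/|B|$ as the first basis vector. In the final basis, $[B,AB,\dots,A^{p-1}B]$ is upper triangular with last diagonal entry $|B|\beta w$. Ackermann's pole placement formula gives
$$K=-\frac{v^\top\chi(A)}{|B|\beta w},$$
where $\chi$ is the characteristic polynomial of $A+BK$.

The roots of $\chi^2$ are the eigenvalues of $\mathsf H$, reflected into the left half-plane. This reflection is 1-Lipschitz. The spectra of two $d\times d$ matrices $X,Y$ can be matched within $4(|X|+|Y|)^{1-1/d}|X-Y|^{1/d}$ (Bhatia 1997, Section VIII.1). Also, the coefficients of the monic polynomial $\chi$ are polynomials in those of $\chi^2$. Taking $d=2p$ and enlarging the constants in $\Upsilon$, we obtain
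$$|K(\xi,w)+K(\xi,-w)|\le\Upsilon|w|^{2\alpha}.$$
By (7),
$$|g_\zeta(\xi,w)-g_\zeta(\xi,-w)|\le CG_\zeta(1+|A|)^{-l}|w|^{2\alpha}.$$

Pair $w$ with $-w$ in the integral of $\Phi(K)g_\zeta$. The paired integrand vanishes unless $\Upsilon>\rho$. Since $\Phi$ is odd, it is bounded by
$$C\operatorname{Lip}(\Phi)\,G_\zeta(1+|A|)^{-l}\,|w|^{2\alpha}\,\Upsilon\,(\Upsilon/\rho)^\alpha.$$
Its singular factors are $|w|^{\alpha-1}$ and $\beta^{-1-\alpha}$. Both are integrable, the second by (6). This proves the inequality, since $|B|^{-1-\alpha}\le(1+|B|)|B|^{-3/2}$.

Take $\Phi=\Psi_r-\Psi_\rho$ with $r\ge\rho$. The continuous functions $\mathbb E_\zeta\Psi_r(K)$ then converge locally uniformly; locally, any positive definite lower bound can replace $S_0$. The same estimate applies to the derivatives of $g_\zeta$ in $(m,S)$, which gives the Lipschitz property.

For $q\ge2$, continuity follows from the uniform integrability in (4). The Lipschitz property follows by differentiating under the integral, using (6)–(8). ∎

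## Appendix B. Auxiliary Lemmas on the Controlled Process

### B.1. Information from moderate gains

**Lemma 5.** *Let $r_h=h^{-1/5}$. Let $(\mathcal F_n)$ be a filtration for which $X_n$ is $\mathcal F_n$-measurable and $K_n$ is $\mathcal F_{n+1}$-measurable. On the event that $|\theta_0|$ and $\sup_{s\le t}|x_s|$ are at most $L$,*
$$\Sigma_t^{uu}\succeq h\sum_{t_{n+1}\le t}\mathbb E\big[K_nX_nX_n^\top K_n^\top;\ |K_n|\le r_h\mid\mathcal F_n\big]-o_P(1)I.$$

**Proof.** Discard the steps with $|K_n|>r_h$. On the others, $|x_s-X_n|=O_P(h^{9/20})$ uniformly. Replacing $x_s$ by $X_n$ in $\int uu^\top ds$ therefore costs $O_P(r_h^2h^{9/20})=o_P(1)$. After inserting $1\{|X_n|\le L\}$, the resulting sum differs from its compensator by a martingale of variance $O(hr_h^4)=o(1)$. ∎

### B.2. The state stays bounded

Lemmas 6 and 7 assume that $\theta_0\sim\mathcal D_0$ and use the notation of Subsection 6.1.

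**Lemma 6.** *In each case of Theorem 3, $\sup_{t\le T}|x_t|=O_P(1)$.*

**Proof.** Restrict to $|\theta_0|\le L$. Put $V(x)=\log(1+|x|^2)$ and $H(x)=2xx^\top B_0/(1+|x|^2)$. Itô's formula gives, uniformly in $t\le T$,
$$V(x_t)=\int_0^t\operatorname{tr}\big(K_{\lfloor s/h\rfloor}H(x_s)\big)\,ds+O_P(1).$$
Since $H$ is bounded, (12) finishes the proof for $q\ge2$.

Let $q=1$. Then $h\,\mathbb E|\Psi_{1/h}(K_n)|^2\le C$. We make three replacements in the integral, each at a uniform cost $O_P(1)$.

1. Replace $K_n$ by $\Psi_{1/h}(K_n)$. The cost is at most $Ch^2\sum_n|K_n|^2$.
2. Replace $H(x_s)$ by $H(X_n)$. The functions $(1+|x|)|\nabla H|$ and $|\nabla^2H|$ are bounded. By Itô's formula, the mean of $|H(x_s)-H(X_n)|$, given $\theta_0$, the past and $K_n$, is at most $C\big((h|K_n|\wedge1)+\sqrt h\big)$. The expected cost is therefore $O(1)$.
3. Replace $\Psi_{1/h}(K_n)$ by $k_n=\mathbb E[\Psi_{1/h}(K_n)\mid\mathcal G_n]$. At grid times the difference is a martingale of variance $O(1)$.

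Consequently, for some $Z_h=O_P(1)$,
$$V(x_t)\le y(t):=Z_h+C\int_0^t|k_{\lfloor s/h\rfloor}|\,ds.$$

While $y(t)\le2^j$, we have $|S_{t_n}|\le Ce^{2^j}$ for $t_n\le t$. Put $\rho_j=\exp(C'2^j)$, with $C'$ large enough that $\rho_j^{-\alpha}$ cancels the power of $|S|$ in Lemma 4. Condition on $\hat B_n$ and apply that lemma to $\Psi_{1/h}-\Psi_{\rho_j}$. Jensen's inequality for $m_{t_n}(\hat B_n)$, together with (11), gives
$$|k_n|\le2^j\,\mathbb E[f_j(\theta_0)\mid\mathcal G_n],\qquad f_j(\theta)=2^{-j}\Big(\big(|K(\theta)|\wedge\rho_j\big)+C(1+|\theta|)^C|B|^{-3/2}\Big).$$
If $\rho_j>1/h$, this inequality is immediate. Theorem 1 and $p\ge2$ give $\mathbb Ef_j(\theta_0)\le C$, uniformly in $j$.

By Doob's inequality, $U_j=\sup_n\mathbb E[f_j(\theta_0)\mid\mathcal G_n]$ satisfies $\mathbb P(U_j>\sqrt l)\le C/\sqrt l$. If $U_j\le\sqrt l$, then $y$ needs time at least $c/\sqrt l$ to rise from $2^{j-1}$ to $2^j$.

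By Markov's inequality, with probability at least $1-2C/\sqrt l$ this holds for at least half of the indices $j\in\{l+1,\dots,2l\}$. In that case, rising from $2^l$ to $4^l$ takes time at least $c\sqrt l/2$, which exceeds $T$ for large $l$. Thus
$$\mathbb P\big(y(T)>4^l\big)\le\mathbb P(Z_h>2^l)+2C/\sqrt l.$$
Let $h\to0$ and then $l\to\infty$. ∎

### B.3. Instantaneous identification of the input matrix

**Lemma 7.** *Let $q\le2$ and $q<p$. For every $t>0$, we have $\inf_{t\le s\le T}\lambda_{\min}(\Omega_s)/b_h^2\to\infty$ in probability, and (13) holds.*

**Proof.** Let $v_0$ be a unit vector orthogonal to the range of $B_0$. The input does not act on $v_0^\top x$, so $|v_0^\top(x_s-x_0-W_s)|\le s|A_0|\sup|x|$. Hence
$$\mathbb P\big(|v_0^\top x_s|\le s^{3/4}\big)\le Cs^{1/4}+\mathbb P\big(|A_0|\sup|x|>s^{-1/4}\big).$$

Fix $\epsilon>0$. By Lemma 6, there are $s_0\in(0,t/3)$ and a compact set of regular pairs that contains $(\zeta_{t_n},X_n)$ with probability at least $1-\epsilon$, for every $t_n\in[s_0,2s_0]$ and all small $h$. The same holds for $(\hat\zeta_n,X_n)$, which has the same law. With probability at least $1-2\epsilon$, at least half of these pairs lie in the compact set.

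Lemma 3(b), and Lemma 5 with the filtration $\mathcal H_n$, now give $\Sigma_t^{uu}\succeq c\,\ell(r_h)I$ with probability at least $1-3\epsilon-o(1)$.

On the other hand, (12) and Lemma 6 give $\sup_{s\le T}|\Sigma_s^{xu}|=O_P(b_h)$, and $b_h^2=o(\ell(r_h))$. Since $\Sigma^{uu}_s$ is increasing, (2) proves the first claim.

By (11), the rows of $\hat B_n-B_0$ have conditional law $\mathcal N(0,2\Omega_{t_n}^{-1})$ given $\mathcal G_n$. Thus $b_h|\hat B_n-B_0|\to0$ in probability, uniformly over $t_n\in[t,T]$. The formula for $m_t$ in (2) yields (13). ∎

### B.4. A convergence criterion

The following is the usual martingale problem argument, in the form used above.

**Lemma 8.** *Consider a stochastic differential equation driven by a Lévy process, with generator $\mathcal A$, whose state includes the constant $\theta_0$. Suppose that its coefficients are continuous on an open set $\mathcal O$ and locally Lipschitz for fixed $\theta_0$. Let $Y^h$ be adapted càdlàg processes with a common initial law. Assume the following for every $T$.*

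*(a) With probability arbitrarily close to one, uniformly for small $h$, the process $Y^h$ stays in a compact subset of $\mathcal O$ up to time $T$.*

*(b) For each $F\in C_c^\infty$, the process $F(Y^h_t)-\int_0^t\mathcal AF(Y_s^h)\,ds$ is uniformly within $o_P(1)$ of a local martingale whose jumps are bounded independently of $h$.*

*Then the equation has a unique global solution, and $Y^h$ converges to it in law.*

**Proof.** Stop when $Y^h$ leaves the compact set, or when the error in (b) for $F$ or $F^2$ exceeds one. The stopped local martingales are then bounded.

For stopping times $\tau\le\tau'\le\tau+\delta$, apply (b) to $F$ and $F^2$ in the identity $(b-a)^2=b^2-a^2-2a(b-a)$. For the stopped process this gives
$$\mathbb E\big(F(Y^h_{\tau'})-F(Y^h_\tau)\big)^2\le C\delta+o(1).$$
Taking $F$ equal to a coordinate on the compact set verifies Aldous's tightness criterion (Jacod and Shiryaev 2003, Theorem VI.4.5).

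A limit in law of local martingales with uniformly bounded jumps, taken jointly with adapted processes, is a local martingale for the filtration generated by the limits (ibid., Proposition IX.1.17). Every limit point of $Y^h$ therefore solves the local martingale problem for $\mathcal A$, and it stays in $\mathcal O$ by (a). Such a solution is a weak solution of the equation (ibid., Theorems II.2.42 and III.2.26).

Locally Lipschitz coefficients give pathwise uniqueness, and hence uniqueness in law. In Theorem 3(iii), the driving Lévy process is $(t,W,\mathcal C,[\mathcal C])$. ∎
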